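# Optimal Stopping for Best Arm Identification under Uniform Sampling, Uniformly over All Bernoulli Instances

Claude

*Autonomous unpublished manuscript*

***Abstract*—In best arm identification under uniform sampling, each of $K$ Bernoulli arms is pulled once per round, and the learner only chooses when to stop. Gupta et al. gave stopping rules that are optimal on each *fixed* instance as the mistake probability $\delta$ tends to $0$. We remove the restriction to a fixed instance. We identify an explicit complexity $T(\mu,\delta)$ that involves all the arms, and give a $\delta$-PAC rule that needs at most $(1+16\sqrt{K/\log(1/\delta)})^2\,T(\mu,\delta)$ expected rounds on every instance $\mu$, however small its gaps. A lower bound with the same leading constant holds outside a vanishing fraction of exceptional instances. This constant is uniformly attainable if and only if $K=o(\log(1/\delta))$. For $K\ge3$, every rule that looks only at the two largest empirical means, including both rules of Gupta et al., loses an unbounded factor.**

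## I. Introduction

In Best Arm Identification (BAI) with **fixed confidence**, a learner samples the arms of a stochastic bandit until it can name the arm of highest mean with mistake probability at most $\delta$ [1]. Garivier and Kaufmann [2] found the exact coefficient of $\log(1/\delta)$ in the sample complexity, and Degenne and Serré [3] recently did so for very general models.

Under *uniform sampling*, all $K$ arms are pulled in each round, so an algorithm is just a stopping rule. Kaufmann et al. [4] studied this regime with two arms. Gupta, Gadhia, Kalyanakrishnan and Karamchandani [5] treated $K$ Bernoulli arms. Their main theorem shows that two rules, PPR-JD and U-CNF, need $(1+o(1))\log(1/\delta)/D^*(\mu_1,\mu_2)$ expected rounds, which is optimal. Here $D^*$ is a divergence between the two largest means.

These limits are taken with the instance held fixed, and they cannot be uniform in it. Farrell [6] showed that an unknown gap $\Delta$ costs order $\Delta^{-2}\log\log(1/\Delta)$ samples, and found the sharp constant for one parameter. Iterated-logarithm thresholds achieve this order in BAI [4], [7], [8]. For adaptive sampling, the programme of Chen and Li [9] was recently completed by Aronow et al. [10] and Yao et al. [11]. Their bounds are optimal up to constant factors and an additive term $\Delta^{-2}\log\log(1/\Delta)$. For general sequential tests, Agrawal et al. [12] treat small $\delta$ and small gaps as separate regimes, the latter up to constant factors. To our knowledge, the leading constant has not been determined when $\delta$ and the gaps of $K$ arms vary together.

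### A. Our Contribution

We determine this constant for Bernoulli bandits under uniform sampling. One might expect the answer to be $(\log(1/\delta)+\log\log(1/\Delta))/D^*$. That expression can be too large by an unbounded factor, because sub-optimal arms help the learner find the scale of the problem. The correct quantity $T(\mu,\delta)$ has one term for each group of leading arms, and its iterated logarithms involve *ratios* of gaps (Section II).

We prove a lower bound in terms of $T$ in Section III. In Section IV we give a rule, **N-GLR**, that matches it with a non-asymptotic guarantee valid on all instances. This guarantee implies the limit obtained in [5]. We also find exactly how fast $K$ may grow. Section V extends Farrell's constant to $K$ arms, and shows that no choice of threshold makes the usual Chernoff rule uniformly optimal.

## II. Problem Statement

An *instance* is a vector $\mu\in[0,1]^K$, $K\ge2$, with a unique largest entry. In each round, every arm $a$ yields an independent Bernoulli reward with mean $\mu_a$. A *rule*, which may be randomised, consists of a stopping round $N$ and an answer $\hat a$. It is $\delta$-PAC if, on every instance, it stops with a wrong answer with probability at most $\delta$. Its round complexity is $\mathbb E_\mu[N]$.

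Throughout, $0<\delta\le0.1$ and $L:=\log(1/\delta)$. For the analysis we index the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$, and we set $\mu_{K+1}:=0$.

### A. Notation

Let $d(p,p')$ be the relative entropy between Bernoulli distributions, and let $\mathrm{KL}(\nu,\lambda):=\sum_a d(\nu_a,\lambda_a)$. For $2\le j\le K$, let $m_j$ be the average of $\mu_1,\dots,\mu_j$, and define

$$D_j:=\sum_{a\le j}d(\mu_a,m_j),\qquad R_j:=\frac{\min\{1-\mu_j,\ \mu_1-\mu_{j+1}\}}{\mu_1-\mu_j},\qquad \ell_j:=\log\log(eR_j).$$

Thus $D_j$ is the information per round against a tie among the top $j$ arms, and $D_2$ is the quantity $D^*(\mu_1,\mu_2)$ of [5]. The ratio $R_j\ge1$ is large when these arms form a tight cluster, far from the other arms and from $0$ and $1$. Our complexity is

$$T(\mu,\delta):=\max_{2\le j\le K}\frac{L+\ell_j}{D_j}. \tag{1}$$

For another vector $\nu$, we write $D_j(\nu)$, $R_j(\nu)$ and $\ell_j(\nu)$ for the same quantities, computed after sorting $\nu$. The vector of empirical means after $n$ rounds is $\hat\mu=\hat\mu(n)$, and $\alpha_i$ is the arm with the $i$-th largest empirical mean.

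We shall use the identity

$$\sum_{a\le j}d(\mu_a,p)=D_j+j\,d(m_j,p). \tag{2}$$

It implies $D_2\le\dots\le D_K$. Also $D_2\le2\log2$, and Pinsker's inequality gives $D_j\ge(\mu_1-\mu_j)^2$.

## III. Lower Bound on the Round Complexity

Even with two arms, a rule can be tuned to avoid the iterated logarithm on any one instance [9], [10]. A lower bound in terms of $T$ must therefore allow exceptions. We show that, starting from *any* instance, the bound holds either there or on nearly all instances obtained by contracting its leading cluster.

**Theorem 1 (Lower Bound):** Fix a $\delta$-PAC rule and an instance $\mu$. Let $j$ attain the maximum in (1), and put $x=L+\ell_j$ and $W=\log(eR_j)$. Obtain $\mu^s$ from $\mu$ by replacing $\mu_a$ with $m_j+e^{-s}(\mu_a-m_j)$ for each $a\le j$. Consider the inequality

$$\mathbb E_\nu[N]\ \ge\ \Big(1-2\delta-\frac{6+\log x}{x}\Big)\,T(\nu,\delta). \tag{3}$$

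1. If $W\le x$, then (3) holds for $\nu=\mu$.
2. If $W>x$, then (3) holds for $\nu=\mu^s$, for all $s\in[0,W]$ outside a set of relative measure at most $8(\log x)/x$.

Since $x\ge L$, both the loss in (3) and the exceptional fraction vanish as $\delta\to0$, uniformly in $\mu$ and $K$. The proof is in Appendix A. It compares many time windows under one tied instance, an idea due to Farrell [6] and also used in [9], [10], [12]. Here we tie a whole cluster and keep the exact constant.

## IV. A $\delta$-PAC Stopping Rule for Uniform Sampling

### A. Nested GLR Stopping Rule

The quantity $nD_j(\hat\mu)$ is the Generalized Likelihood Ratio (GLR) statistic against the hypothesis that the $j$ empirically best arms have equal means. The Chernoff rule [2], [5] uses only $j=2$, with a threshold that grows with $n$. Our rule, N-GLR, uses every $j$, with thresholds that depend on the empirical means and not on $n$. Let

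$$\beta(z):=z+20K\log(4+z/K).$$

> Stop and return $\alpha_1$ iff $\hat\mu_{\alpha_1}>\hat\mu_{\alpha_2}$ and $\;nD_j(\hat\mu)\ge\beta\big(L+\ell_j(\hat\mu)\big)$ for all $j=2,\dots,K$.

With $H$ the binary entropy, $D_j=jH(m_j)-\sum_{a\le j}H(\mu_a)$. Hence each round needs one sort and $O(K)$ further operations.

**Theorem 2 (Correctness):** N-GLR is $\delta$-PAC.

The proof, in Appendix C, distributes the mistake probability over time in a way that depends on the unknown instance. The instance determines $K+1$ time scales, at which the best mean becomes distinguishable from each other mean and from $0$ and $1$. Rounds close to one of these scales receive most of the budget. In any other round, the data reveal an isolated cluster, and the threshold of that cluster rises by enough to compensate.

### B. Uniform Optimality of the Stopping Rule

Our main result is the following bound, proved in Appendix D.

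**Theorem 3 (Uniform Upper Bound):** For every $K\ge2$, every $\delta\le0.1$ and every instance $\mu$, N-GLR satisfies

$$\sqrt{\mathbb E_\mu[N]}\ \le\ \sqrt{T(\mu,\delta)}+16\sqrt{K/D_2}.$$

In particular, since $T(\mu,\delta)\ge L/D_2$,

$$\mathbb E_\mu[N]\ \le\ \big(1+16\sqrt{K/L}\big)^2\,T(\mu,\delta).$$

For fixed $\mu$ we have $T(\mu,\delta)/L\to1/D_2$, so N-GLR attains the limit in [5, Theorem 5]. Theorem 3 also allows the means to approach each other, or $0$ or $1$, at arbitrary rates. The number of arms may grow too, and the permitted rate cannot be improved.

**Theorem 4 (Dependence on the Number of Arms):** Let $\delta\to0$, with $K$ depending arbitrarily on $\delta$. Then

$$\inf_{\delta\text{-PAC rules}}\ \sup_\mu\ \frac{\mathbb E_\mu[N]}{T(\mu,\delta)}\ \longrightarrow\ 1$$

if and only if $K=o(\log(1/\delta))$.

The proof is in Appendix E.

## V. Consequences for Small Gaps

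We now fix $K$ and $\delta$ and let the gaps shrink. Both results of this section are proved in Appendix F. The first extends Farrell's constant to $K$ arms. The constant depends on the spread of all the means, rather than on the smallest gap.

**Corollary 5 (Exact Small-Gap Constant):** Let $p\in(0,1)$, and let $h\in\mathbb R^K$ have sum zero and a unique largest entry. On the instances $\mu_a=p+\epsilon h_a$,

$$\inf_{\delta\text{-PAC rules}}\ \limsup_{\epsilon\downarrow0}\ \frac{\epsilon^2\,\mathbb E_\mu[N]}{\log\log(1/\epsilon)}=\Big(1-\frac{K\delta}{K-1}\Big)\frac{2p(1-p)}{\|h\|_2^2}.$$

Call a rule a *two-leader rule* if it stops at the first $n$ for which $(n,\hat\mu_{\alpha_1},\hat\mu_{\alpha_2})$ lies in a fixed set, which may depend on $K$ and $\delta$. PPR-JD and U-CNF are of this kind. So is the Chernoff rule with any threshold depending on $n$, $K$ and $\delta$, such as the iterated-logarithm thresholds of [8]. Write $\log^{(r)}$ for the $r$-fold iterated logarithm.

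**Proposition 6 (Two Leaders Do Not Suffice):** Let $K\ge3$ and $G_j=\log^{(2(K+1-j))}(1/\epsilon)$. Consider the instances

$$\mu_1=\tfrac12+\epsilon,\qquad \mu_2=\tfrac12-\epsilon,\qquad \mu_j=\tfrac12-\epsilon G_j\quad(3\le j\le K).$$

As $\epsilon\downarrow0$, N-GLR satisfies $\mathbb E_\mu[N]=O\big(\epsilon^{-2}\log^{(2K-2)}(1/\epsilon)\big)$. Every $\delta$-PAC two-leader rule satisfies

$$\limsup_{\epsilon\downarrow0}\frac{\epsilon^2\,\mathbb E_\mu[N]}{\log\log(1/\epsilon)}>0.$$

Each well-placed extra arm thus adds two more logarithms to the overhead of N-GLR. On these instances, its total number of pulls is of smaller order than the term $\Delta^{-2}\log\log(1/\Delta)$ in the upper bounds for adaptive sampling [9]–[11].

## VI. Conclusion

When $K=o(\log(1/\delta))$, the quantity $T(\mu,\delta)$ gives the round complexity of Bernoulli BAI under uniform sampling to first order, uniformly over instances, in the sense of Theorems 1 and 3. A single explicit rule attains it.

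The constants $20$ and $16$ have not been optimised. We report no experiments, and do not claim that N-GLR stops earlier than the rules of [5] at moderate gaps and confidence levels. The sharp complexity for larger $K$, and the analogous question for adaptive sampling, are left open.

## Appendix A: Proof of Theorem 1

We use a standard change of measure (compare [4, Lemma 1]). Let $I=\mathrm{KL}(\nu,\lambda)<\infty$, let $\tau$ be a stopping time with $\mathbb E_\nu[\tau]<\infty$, and let $f$ be a bounded function of the history up to $\tau$. Then

$$I\,\mathbb E_\nu[\tau]\ \ge\ \mathbb E_\nu[f]-\log\mathbb E_\lambda[e^f]. \tag{4}$$

Indeed, with $Z_n$ the log-likelihood ratio, $\mathbb E_\lambda[e^f]\ge\mathbb E_\nu[e^{f-Z_\tau}]$. Jensen's inequality and Wald's identity give (4).

**Lemma 7:** Fix a $\delta$-PAC rule. Let $\lambda\in[0,1]^K$ satisfy $\lambda_1=\dots=\lambda_j=\max_a\lambda_a\in(0,1)$, with $j\ge2$. Let $q=j\delta/(j-1)\le2\delta$, $W\ge1$ and $x=L+\log W$. For $0<I<\infty$, put $A(I)=\{x^{-2}<IN\le x^2\}$, and call $I$ *hard* if $\mathbb P_\lambda(A(I))\le xe^{-x}$.

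(a) $\mathbb P_\lambda(N<\infty)\le q$.

(b) If $0<\mathrm{KL}(\lambda+h,\lambda)<\infty$, then $I_s=\mathrm{KL}(\lambda+e^{-s}h,\lambda)$ is hard for all $s\in[0,W]$ outside a set of measure at most $8W(\log x)/x$.

(c) If $I=\mathrm{KL}(\nu,\lambda)$ is hard, then $I\,\mathbb E_\nu[N]\ge(1-q)x-\log x-4$. If also $x\ge100$, then $\mathbb P_\nu(IN\le x/4)\le q+1/3$.

*Proof:* (a) Let $a\le j$. Raising $\lambda_a$ slightly makes $a$ the unique best arm. Probabilities of events in the first $n$ rounds are continuous in the means, so $\mathbb P_\lambda(N\le n,\hat a\ne a)\le\delta$. Let $n\to\infty$ and sum over $a\le j$. Each answer is counted at least $j-1$ times.

(b) Convexity gives $I_{s+u}\le e^{-u}I_s$ for $u\ge0$. So for each finite value of $N$, the set of $s$ for which $A(I_s)$ occurs has length at most $4\log x$. By (a) and Fubini's theorem,

$$\int_0^W\mathbb P_\lambda(A(I_s))\,ds\le8\delta\log x=8We^{-x}\log x.$$

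Now apply Markov's inequality.

(c) Write $A=A(I)$. Part (a) and Pinsker's inequality for the first $\lfloor1/(x^2I)\rfloor$ rounds give $\mathbb P_\nu(IN\le x^{-2})\le q+1/x$. Together with Markov's inequality, this shows that

$$I\,\mathbb E_\nu[N]\le2x\quad\Longrightarrow\quad\mathbb P_\nu(A)\ge1-q-3/x. \tag{5}$$

The first claim is trivial if the premise of (5) fails. Otherwise apply (4) with $\tau=N$ and $f=(x-\log x)\mathbf 1_A$, noting that $\mathbb E_\lambda[e^f]\le2$.

For the second claim, apply (4) with $\tau=\lfloor x/(4I)\rfloor$ and $f=(x-\log x)\mathbf 1_{A\cap\{N\le\tau\}}$. For $x\ge100$ we obtain

$$\mathbb P_\nu(IN\le x/4)\le q+\frac1x+\frac{x/4+\log2}{x-\log x}\le q+\frac13.\qquad\blacksquare$$

*Proof of Theorem 1:* Suppose $W\le x$, so that $L\ge x-\log x$. We may assume $\mathbb E_\mu[N]<\infty$. Obtain $\lambda$ from $\mu$ by replacing $\mu_1$ and $\mu_2$ with $m_2$, and take $f=L\mathbf 1_{\{N<\infty\}}$. Lemma 7(a) gives $\mathbb E_\lambda[e^f]\le3$, so by (4),

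$$\mathbb E_\mu[N]\ge\frac{L-\log3}{D_2}\ge\frac{x-\log x-\log3}{D_j}.$$

Since $T(\mu,\delta)=x/D_j$, this proves part 1.

Now suppose $W>x$. Then $R_j>e^{x-1}\ge x>2$. Apply Lemma 7 with $\lambda=\lim_{s\to\infty}\mu^s$, for which $I_s=D_j(\mu^s)$. By parts (b) and (c), it suffices to prove that each $\nu=\mu^s$ with $s\in[0,W]$ satisfies

$$\big(L+\ell_i(\nu)\big)\frac{D_j(\nu)}{D_i(\nu)}\le\frac{x}{(1-1/x)^2}\qquad(2\le i\le K), \tag{6}$$

because (6) gives $1/I_s\ge(1-2/x)\,T(\nu,\delta)/x$. The contraction preserves the order of the arms. By the choice of $j$, we have $(L+\ell_i)D_j/D_i\le x$ for all $i$.

*Case $i\ge j$.* The contraction does not increase the numerator of $R_i$. Hence $R_j(\nu)\le e^WR_j=eR_j^2$. For $i>j$, the bound $R_j>2$ gives $\nu_1-\nu_i\ge\mu_j-\mu_i\ge(\mu_1-\mu_i)/2$, so $R_i(\nu)\le2R_i$. In both cases $\ell_i(\nu)\le\ell_i+\log2$.

The contraction preserves $m_j$ and $m_i$, so by (2) it preserves $D_i-D_j$. It does not increase $D_j$. Thus $D_j(\nu)/D_i(\nu)\le D_j/D_i\le1$, and the left side of (6) is at most $x+\log2$. The right side is at least $x+2$.

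*Case $i<j$.* Since $1-\mu_1\ge\mu_1-\mu_j$, the minimum in $R_i$ is attained by its second term, both for $\mu$ and for $\nu$. Hence $R_i(\nu)=R_i$.

Both $\mu_j/\mu_1$ and $(1-\mu_1)/(1-\mu_j)$ are at least $1-1/R_j$. So $u(1-u)$ varies on $[\mu_j,\mu_1]$ by a factor of at most $\kappa=(1-1/x)^{-1}$. From

$$d(p,p')=\int_{p'}^{p}\frac{p-u}{u(1-u)}\,du$$

we get $\kappa^{-1}\le e^{2s}D_r(\nu)/D_r\le\kappa$ for $2\le r\le j$. The left side of (6) is therefore at most $\kappa^2x$. ∎

## Appendix B: Two Auxiliary Lemmas

To handle means near $0$ and $1$, we use the angle $\theta(p):=\arcsin\sqrt p$, applied to vectors entrywise. Write $\theta_a=\theta(\mu_a)$ and $\hat\theta_a=\theta(\hat\mu_a)$, with $\theta_0=\pi/2$ and $\theta_{K+1}=0$. The angular version of $R_j$ is

$$Q_j:=\frac{\min\{\theta_0-\theta_j,\ \theta_1-\theta_{j+1}\}}{\theta_1-\theta_j}\ge1.$$

**Lemma 8:**

(a) $d(p,p')\ge(\theta(p)-\theta(p'))^2$.

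(b) $Q_j/2\le R_j\le Q_j^2$.

(c) For all $\nu,\nu'\in[0,1]^K$, $\ \big|\sqrt{D_j(\nu)}-\sqrt{D_j(\nu')}\big|\le(8j)^{1/4}\|\theta(\nu)-\theta(\nu')\|_4$.

*Proof:* (a) By Jensen's inequality,

$$d(p,p')\ge-2\log\big(\sqrt{pp'}+\sqrt{(1-p)(1-p')}\big)=-2\log\cos(\theta(p)-\theta(p')).$$

Now use $\cos u\le e^{-u^2/2}$ for $|u|\le\pi/2$.

(b) The derivative $g(\phi)=\sin2\phi$ of $\sin^2\phi$ is concave and non-negative on $[0,\pi/2]$. Let $J\subseteq J'$ be subintervals with a common endpoint $z$, and let $Q=|J'|/|J|$. Concavity gives

$$\int_{J'}g\ge\tfrac12|J'|\max_{J'}g\ge\tfrac Q2\int_Jg.$$

It also gives $g(z+(\phi-z)/Q)\ge g(\phi)/Q$, whence $\int_Jg\ge Q^{-2}\int_{J'}g$. Apply both bounds with $J=[\theta_j,\theta_1]$ and $J'=[\theta_j,\theta_0]$ or $[\theta_{j+1},\theta_1]$.

(c) Sorting two vectors does not increase their distance in the $4$-norm. So it suffices to bound the Lipschitz constant of $\sqrt F$, where $F(\phi)=\sum_{a\le j}d(p_a,m)$, $p_a=\sin^2\phi_a$, and $m$ is the average of the $p_a$. By continuity, we may take $\phi\in(0,\pi/2)^j$.

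Let $Y_a$ be the likelihood ratio of Bernoulli$(p_a)$ to Bernoulli$(m)$. It is at most $b_a:=p_a/m+(1-p_a)/(1-m)$. Note that $b_a\ge1$ and $\sum_ab_a=2j$. Differentiating,

$$(\partial_aF)^2=4p_a(1-p_a)\log^2\frac{p_a(1-m)}{m(1-p_a)}=4\operatorname{Var}_{p_a}(\log Y_a)\le4\,\mathbb E_m[Y_a\log^2Y_a].$$

For $y>0$, Jensen's inequality for the density $2u$ on $[0,1]$ gives

$$y\log y-y+1=\log^2y\int_0^1uy^u\,du\ge\tfrac12y^{2/3}\log^2y.$$

Since $\mathbb E_m[Y_a\log Y_a-Y_a+1]=d(p_a,m)$ and $Y_a^{1/3}\le\sqrt{b_a}$, we obtain $(\partial_aF)^2\le8\sqrt{b_a}\,d(p_a,m)$. Hölder's inequality with exponents $2,4,4$ now gives

$$|\nabla F\cdot v|\le\sqrt{8F}\,(2j)^{1/4}\|v\|_4.$$

So $\sqrt{F+\epsilon}$ is $(8j)^{1/4}$-Lipschitz for each $\epsilon>0$. Let $\epsilon\to0$. ∎

Put $\Gamma(n):=\mathrm{KL}(\hat\mu(n),\mu)$. We use Chernoff's bound in the form

$$\mathbb P_\mu\big(n\,d(\hat\mu_a(n),\mu_a)\ge z\big)\le2e^{-z}. \tag{7}$$

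The next lemma is similar to an inequality in [13]. We prove it by the reverse-martingale method of [14].

**Lemma 9:** For real $m>0$ and $y\ge K$,

$$\mathbb P_\mu\big(\exists n\in[m,em]:\ n\Gamma(n)\ge y\big)\le(2y/K)^{K+1}e^{2K-y}.$$

*Proof:* Let $\gamma=1-K/y$. By (7) and independence, every $r\ge1$ satisfies

$$\mathbb E[e^{\gamma r\Gamma(r)}]\le\Big(\frac{1+\gamma}{1-\gamma}\Big)^K\le(2y/K)^K.$$

Cover $[m,em]$ by $\lceil y/K\rceil\le2y/K$ intervals whose endpoints have ratio $e^{K/y}$. Let $r$ be the first integer in one of them. If $n\Gamma(n)\ge y$ for some $n$ in that interval, then $r\Gamma(n)\ge e^{-K/y}y\ge\gamma y$.

The empirical means form a reverse martingale, so by convexity $(e^{\gamma r\Gamma(n)})_{n\ge r}$ is a reverse submartingale. By Doob's inequality, this interval contributes at most $(2y/K)^Ke^{-\gamma^2y}$. Finally, $\gamma^2y\ge y-2K$. ∎

## Appendix C: Proof of Theorem 2

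*Proof:* If $\mu_1=1$, no other arm is ever the unique empirical best. So assume $0<\mu_1<1$. For $a\in\{0,2,3,\dots,K+1\}$, let $g_a=|\theta_a-\theta_1|>0$, and define

$$\rho(n):=\min_a|\log(ng_a^2)|.$$

For integers $k\ge0$, put

$$u_k=L+\log(k+1),\qquad v_k=4+u_k/K,\qquad y_k=u_k+8K\log v_k.$$

Let $\mathcal E$ be the event that $n\Gamma(n)<y_{\lfloor\rho(n)\rfloor}$ for all $n\ge1$.

The rounds with $\lfloor\rho(n)\rfloor=k$ are covered by $2(K+1)$ intervals of the form $[m,em]$. Since $v_k\ge4$ and $K\ge2$, we have

$$2y_k/K\le v_k^3,\qquad v_k^{3(K+1)}\le v_k^{9K/2},\qquad e^{2K}\le v_k^{3K/2},\qquad2(K+1)\le v_k^K.$$

Also $e^{-y_k}=\delta v_k^{-8K}/(k+1)$. Lemma 9 therefore gives

$$\mathbb P_\mu(\mathcal E^c)\le\delta\sum_{k\ge0}\frac{v_k^{-K}}{k+1}\le\delta\Big(4^{-K}+\int_0^\infty(4+s/K)^{-K}ds\Big)\le\delta\Big(\frac1{16}+\frac12\Big)<\delta.$$

Suppose that $\mathcal E$ holds and that N-GLR stops at round $n$ with answer $b\ne1$. We derive a contradiction. Write $\rho=\rho(n)$ and $k=\lfloor\rho\rfloor$, and write $u,v,y$ for $u_k,v_k,y_k$.

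*Step 1: $\rho$ is large.* Let $p$ be the point of $[\hat\mu_{\alpha_2},\hat\mu_b]$ closest to $\mu_1$. Since $\mu_b<\mu_1$ and $\hat\mu_1\le\hat\mu_{\alpha_2}$, monotonicity of $d$ gives

$$d(\hat\mu_b,p)\le d(\hat\mu_b,\mu_b),\qquad d(\hat\mu_{\alpha_2},p)\le d(\hat\mu_1,\mu_1).$$

By (2), $D_2(\hat\mu)\le\Gamma(n)$. The stopping condition for $j=2$ then implies $\beta(L)<y$, that is,

$$20K\log v_0<\log(k+1)+8K\log v.$$

Suppose $k+1<v^{2K}$. The last display then gives $v>v_0^2\ge16$. But also $v=v_0+\log(k+1)/K<\sqrt v+2\log v$, which is impossible for $v\ge16$.

Hence $\rho\ge v^{2K}-1$. Since $v^{2K}\ge2Kv^3\ge4y$, it follows that

$$\rho\ge255\qquad\text{and}\qquad\rho\ge y+1\ge K.$$

*Step 2: the endpoints are far.* Each index $a\in\{0,2,\dots,K+1\}$ is either *near*, meaning $ng_a^2\le e^{-\rho}$, or *far*, meaning $ng_a^2\ge e^\rho$.

Suppose $K+1$ is near. Then $n\mu_b\le n\theta_1^2\le e^{-\rho}$, while $\hat\mu_b>\hat\mu_1$ forces $n\hat\mu_b\ge1$. The inequality $d(p,p')\ge p\log(p/p')-p$ gives $n\Gamma(n)\ge\rho-1\ge y$, contrary to $\mathcal E$.

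If $0$ is near, then $n(1-\mu_1)\le e^{-\rho}$ and $n(1-\hat\mu_1)\ge1$, which gives the same contradiction. So $0$ and $K+1$ are both far.

*Step 3: one threshold is high.* Arm $1$ and the near arms form a set $\{1,\dots,j\}$. In this step, measure angles in units of $n^{-1/2}$. By Lemma 8(a), each $\hat\theta_a$ is within $\sqrt\rho$ of $\theta_a$. So $\hat\theta_1,\dots,\hat\theta_j$ lie within $2\sqrt\rho$ of $\theta_1$. The other empirical angles, and $\theta_{K+1}$, lie at least $e^{\rho/2}-\sqrt\rho$ below $\theta_1$. The angle $\theta_0$ lies at least $e^{\rho/2}$ above it.

Thus arms $1,\dots,j$ are the $j$ empirically best, and $j\ge2$ because $b\ne1$. By Lemma 8(b),

$$R_j(\hat\mu)\ge\frac{e^{\rho/2}-3\sqrt\rho}{8\sqrt\rho}\ge e^{\rho/3}.$$

Hence $L+\ell_j(\hat\mu)\ge u-\log3$. Since $v-(\log3)/K\ge\sqrt v$, the stopping condition for this $j$ implies

$$nD_j(\hat\mu)\ge\beta(u-\log3)\ge u-\log3+10K\log v>y+1. \tag{8}$$

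*Step 4: the corresponding statistic is low.* For $a\le j$ and $\phi\in[\theta_a,\theta_1]$,

$$\frac{\partial}{\partial\phi}\,d(\hat\mu_a,\sin^2\phi)=\frac{4\sin(\phi-\hat\theta_a)\sin(\phi+\hat\theta_a)}{\sin2\phi}.$$

We have $|\phi-\hat\theta_a|\le2\sqrt{\rho/n}$. By Step 2,

$$\sin2\phi\ge\min\{\phi,\pi/2-\phi\}\ge(e^{\rho/2}-1)/\sqrt n\ge|\phi-\hat\theta_a|.$$

So $\sin(\phi+\hat\theta_a)\le2\sin2\phi$, and the derivative is at most $16\sqrt{\rho/n}$ in absolute value. The interval $[\theta_a,\theta_1]$ has length at most $e^{-\rho/2}/\sqrt n$. Integrating, and using (2) and $K\le\rho$, we get

$$nD_j(\hat\mu)\le n\sum_{a\le j}d(\hat\mu_a,\mu_1)\le n\Gamma(n)+16K\sqrt\rho\,e^{-\rho/2}<y+1.$$

This contradicts (8). ∎

## Appendix D: Proof of Theorem 3

*Proof:* Put $\sigma=\sqrt{K/D_2}\ge1$ and $U=\sqrt{T(\mu,\delta)}+7\sigma$. Define

$$\xi_n:=\frac{2K^{1/4}}{\sqrt{D_2}}\,\|\theta(\hat\mu(n))-\theta(\mu)\|_4.$$

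By Lemma 8(c) and $D_j\ge D_2$,

$$\sqrt{D_j(\hat\mu)}\ge(1-\xi_n)\sqrt{D_j}\qquad\text{for all }j. \tag{9}$$

Let $w=\theta_1-\theta_2$. Moving $\theta_1$ and $\theta_2$ to their midpoint in Lemma 8(c) shows that $\sqrt{D_2}\le2^{1/4}w$.

Suppose $\xi_n\le1/2$. Then every empirical angle is within $w/4$ of the true one, and this remains so after sorting. The empirical best arm is therefore unique, and $Q_j(\hat\mu)\le2Q_j+1\le3Q_j$. By Lemma 8(b), $R_j(\hat\mu)\le36R_j^2$, so

$$\ell_j(\hat\mu)\le\ell_j+\log5\le\ell_j+K.$$

The inequality $\log(4+t)\le\log4+\sqrt t/2$ gives $\sqrt{\beta(z)}\le\sqrt z+6\sqrt K$. Therefore

$$\sqrt{\beta(L+\ell_j(\hat\mu))}\le\sqrt{L+\ell_j}+7\sqrt K\le U\sqrt{D_j}. \tag{10}$$

If $\sqrt n>U$ and $\sqrt n\,\xi_n\le(\sqrt n-U)/2$, then $\xi_n\le1/2$ and $\sqrt n(1-\xi_n)\ge U$. By (9) and (10), the stopping condition holds at round $n$.

By (7) and Lemma 8(a), $\mathbb E[n^2(\hat\theta_a-\theta_a)^4]\le4$. Hence $\mathbb E[(\sqrt n\,\xi_n)^4]\le64\sigma^4$, and Markov's inequality gives

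$$\mathbb P_\mu(N>n)\le\frac{1024\,\sigma^4}{(\sqrt n-U)^4}\qquad(n>U^2).$$

Let $V=\max\{\sqrt{N-1}-U,0\}$. Taking $n=\lceil(U+\sqrt t)^2\rceil$ shows that $\mathbb P(V^2\ge t)\le(32\sigma^2/t)^2$ for all $t>0$. Integrating the minimum of this bound and $1$ gives $\mathbb E[V^2]\le64\sigma^2$.

Finally, $\sqrt N\le1+U+V$. By Minkowski's inequality,

$$\sqrt{\mathbb E_\mu[N]}\le1+U+8\sigma\le\sqrt{T(\mu,\delta)}+16\sigma.\qquad\blacksquare$$

## Appendix E: Proof of Theorem 4

*Proof:* If $K=o(L)$, the claim follows from Theorems 1 and 3. Otherwise, pass to a sequence $\delta\to0$ along which $K\ge cL$ for some $c>0$. We perturb the arms by random signs, as is customary in minimax testing [15]. All $o(1)$ terms below are uniform over rules.

Fix a $\delta$-PAC rule. Let $\lambda=(\frac12,\dots,\frac12)$, $x=5L+16K$ and $W=e^{x-L}$. For signs $\zeta=(\zeta_2,\dots,\zeta_K)$, consider

$$\nu=\lambda+\epsilon\,(\sqrt K,\zeta_2,\dots,\zeta_K),\qquad\epsilon=e^{-s}/K.$$

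The divergence $I=\mathrm{KL}(\nu,\lambda)=(4+o(1))K\epsilon^2$ does not depend on $\zeta$. By Lemma 7(b), we can fix $s\in[0,W]$ so that $I$ is hard.

Let $n_0=\lfloor x/(4I)\rfloor$, so that $n_0\epsilon^2\ge1-o(1)$. Let $B_\zeta$ be the event that $N>n_0$ and that $\zeta_a(\hat\mu_a(n_0)-\frac12)>0$ for at least three quarters of the arms $a\ge2$. Under $\nu$, these sign conditions fail independently, each with probability at most $e^{-2n_0\epsilon^2}<1/5$. With Lemma 7(c), this gives $\mathbb P_\nu(B_\zeta)\ge2/3-o(1)$.

For a fixed history and uniformly random $\zeta$, Hoeffding's inequality shows that $B_\zeta$ has probability at most $e^{-(K-1)/8}$. Define

$$f_\zeta=(x-\log x)\mathbf 1_{A(I)}+\frac{K-1}8\mathbf 1_{B_\zeta}.$$

The average of $\mathbb E_\lambda[e^{f_\zeta}]$ over $\zeta$ is then at most $4$. By the inequalities of Markov and Chebyshev, some $\zeta$ satisfies both $\mathbb E_\lambda[e^{f_\zeta}]\le8$ and $|\sum_a\zeta_a|\le2\sqrt K$. Fix it.

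By (4) and (5), either $I\,\mathbb E_\nu[N]>2x$ or $I\,\mathbb E_\nu[N]\ge(1-o(1))(x+K/12)$. Since $x\le(16+5/c)K$, there is $c'>0$, depending only on $c$, such that eventually

$$\mathbb E_\nu[N]\ge(1+c')\,x/I.$$

It remains to show that $T(\nu,\delta)\le(1+o(1))\,x/I$. The average of $\nu$ is $\frac12+O(\epsilon/\sqrt K)$, so (2) gives $D_K(\nu)=(1-o(1))I$. Also $R_K(\nu)\le1/\epsilon\le Ke^W$, so $L+\ell_K(\nu)\le x+1$. This handles $j=K$.

For $j<K$, we have

$$R_j(\nu)\le\frac{\sqrt K+1}{\sqrt K-1}\le2,\qquad D_j(\nu)\ge(\sqrt K-1)^2\epsilon^2=\big(\tfrac14-o(1)\big)I.$$

These terms of (1) are at most $(4+o(1))L/I\le x/I$. ∎

## Appendix F: Proofs of Corollary 5 and Proposition 6

*Proof of Corollary 5:* As $\epsilon\to0$, we have $D_K\sim\epsilon^2\|h\|_2^2/(2p(1-p))$ and $\ell_K\sim\log\log(1/\epsilon)$. Moreover, $1/D_2=O(\epsilon^{-2})$ and $\ell_j=O(1)$ for $j<K$. By Theorem 3, the limit superior for N-GLR at any level $\delta'<\delta$ is at most $2p(1-p)/\|h\|_2^2$.

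With probability $K(\delta-\delta')/(K-1)$, return a uniformly random arm at once. Otherwise, run N-GLR at level $\delta'$. This rule is $\delta$-PAC, and letting $\delta'\to0$ proves the upper bound.

For the lower bound, apply Lemma 7 with $\lambda=(p,\dots,p)$, $j=K$ and $\epsilon=\epsilon_0e^{-s}$, where $\epsilon_0$ is small and fixed. For each large $W$, part (b) provides $s\in[W/2,W]$ for which $I_s=D_K$ is hard. As $W\to\infty$, we have $x\sim\log\log(1/\epsilon)$, and part (c) gives $\mathbb E_\mu[N]\ge(1-q-o(1))\,x/D_K$. ∎

*Proof of Proposition 6:* Extend the definition of $G_j$ to $2\le j\le K+1$, so that $G_{K+1}=1/\epsilon$ and $G_j=\log\log G_{j+1}$. For small $\epsilon$ we have $R_j\le G_{j+1}$, and hence $\ell_j\le G_j+1$. Also $D_2\ge4\epsilon^2$, and $D_j\ge\epsilon^2G_j^2$ for $j\ge3$. Thus $T(\mu,\delta)=O(G_2/\epsilon^2)$, and Theorem 3 gives the first claim.

Now fix a $\delta$-PAC two-leader rule. Let $N$ be its stopping round on $\mu$, and $N'$ its stopping round on $(\frac12+\epsilon,\frac12-\epsilon,0,\dots,0)$. Couple the two runs so that arms $1$ and $2$ give the same rewards.

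Apply Lemma 7 with $\lambda=(\frac12,\frac12,0,\dots,0)$, as in the previous proof. It yields a sequence $\epsilon\to0$ along which

$$\mathbb P\big(N'\le x/(4I)\big)\le2\delta+\tfrac13,\qquad I\sim4\epsilon^2,\qquad x\sim\log\log(1/\epsilon).$$

Let $n_1=\lfloor1/(G_3\epsilon^2)\rfloor$, so that $n_1\epsilon^2\to0$. Lemma 7(a) for $(\frac12,\frac12,\mu_3,\dots,\mu_K)$, together with Pinsker's inequality, gives $\mathbb P(N\le n_1)\le2\delta+o(1)$.

By Doob's inequality for reverse martingales, each arm satisfies

$$\mathbb P\Big(\sup_{n\ge n_1}|\hat\mu_a(n)-\mu_a|\ge\epsilon G_3/4\Big)\le\frac{4}{n_1\epsilon^2G_3^2}\to0.$$

So with probability $1-o(1)$, arms $1$ and $2$ are the two empirical leaders under $\mu$ in every round $n\ge n_1$. On this event, the two runs see the same two largest empirical means from round $n_1$ onward, so $N>n_1$ implies $N\ge N'$. Hence

$$\mathbb P\big(N>x/(4I)\big)\ge\tfrac23-4\delta-o(1),$$

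which eventually exceeds $1/4$. Along this sequence, $\mathbb E_\mu[N]\ge x/(16I)$, and the second claim follows. ∎
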